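\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\CD}{C^\infty_D}
\newcommand{\bT}{{}^bT}
\newcommand{\divv}{\operatorname{div}}
\newcommand{\ad}{\operatorname{ad}}

\begin{document}
\title[Solid controllability by two modes]{Solid Controllability of 2D Fluids
by Two Modes on Generic Simply Connected Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the two-dimensional Navier--Stokes and Euler systems under Lions
boundary conditions, controlled along eigenfunctions of the Dirichlet
Laplacian. Fix any two indices $i\neq j$. We prove that, on an open dense set
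of smooth bounded simply connected planar domains, the $i$-th and $j$-th
eigenfunctions give $L_2$-approximate controllability and solid
controllability in finite-dimensional projections, in any time and for any
viscosity $\nu\ge0$. One eigenfunction never suffices. This improves a theorem
of Agrachev and Sarychev, which uses eight eigenfunctions and a residual set of
domains. On the round disc we exhibit two modes that suffice for $\nu>0$ and
three that suffice for $\nu=0$.
\end{abstract}
\maketitle

\section{Introduction}

This paper asks how many modes have to be forced in order to control an
incompressible fluid in a bounded simply connected 2D domain. The equations are
\[
\partial_tu+\nabla_uu+\operatorname{grad}p=\nu\Delta u+\sum_{k=1}^l v_k(t)F^k(x),
\qquad \divv u=0,
\]
with $\nu\ge0$. The velocity is tangent to the boundary and its vorticity
vanishes there (Lions condition). The functions $v_k$ are the controls. The
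vorticities of the fields $F^k$ are \emph{modes}, that is, eigenfunctions of
the Dirichlet Laplacian. We refer to these equations as the NS/Euler system.

Control by finitely many modes originates in the work of Agrachev and Sarychev
on the torus \cite{AS05,AS06}. It was carried over to three dimensions by
Shirikyan \cite{Shi}, and to rectangles by Rodrigues \cite{Rod06} and by Phan
and Rodrigues \cite{PR}. Recent results on the torus use a few specially
designed localized forces in place of modes \cite{BDP,LTW}.

Our starting point is Theorem 10.1 of \cite{AS}. It states that for a residual
set of flat discs with analytic boundary there exist eight modes which give
controllability in finite-dimensional projections and $L_2$-approximate
controllability. (As far as we recall, the printed version of \cite{AS} treats
generic Riemannian discs, not necessarily flat, with three modes.) The proof
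sketched in \cite{AS} continues certain determinants analytically from a
rounded rectangle. These determinants show that the generated directions
project onto each finite set of modes. Density of these directions is a
stronger property. Later Rodrigues \cite{Rod24} gave a finite set of forces that
approximately controls the Euler equation in the unit disc. He asked about the
Navier--Stokes equations in the disc, and about approximate controllability in
generic smooth simply connected domains.

Our main result is Theorem~\ref{main}. \emph{For every pair of indices
$i\ne j$, the $i$-th and $j$-th modes give $L_2$-approximate controllability and
solid controllability in finite-dimensional projections, for all $T>0$ and
$\nu\ge 0$, on an open dense set of smooth bounded simply connected planar
domains.} The same holds for domains with analytic boundary and for Riemannian
discs. Thus eight modes are replaced by two, which is the least possible number.
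The modes are prescribed in advance, and the good set of domains is open as well
as dense. Theorem~\ref{disc} treats the round disc, with two explicit modes for
$\nu>0$ and three for $\nu=0$.

We do not compute the generated directions. The Euler equation linearized at a
mode generates a group which differs from a transport group by compact
operators. Assume that the velocity fields of the modes satisfy a Lie rank
condition in the physical domain. We show that then every closed subspace
invariant under the linearized groups has finite dimension or finite codimension
(Theorem~\ref{dich}). The quadratic term removes a finite codimension, up to
linear first integrals. So it is enough to know that \emph{infinitely many}
directions are generated (Theorem~\ref{crit}). Unlike density, this can be
verified by perturbing the domain.

Several tools are borrowed. Section~\ref{ext} is a version of the Lie extensions
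of \cite{AS06,AS,Shi}, in the short-time form of \cite{GHM}; linearized Euler
equations were used for a related purpose by Nersesyan \cite{Ner}.
Section~\ref{inv} uses commutators in the spirit of Beals \cite{Be}, and an
averaging estimate of the kind used by Rieffel \cite{Ri} for the Berezin
transform. Section~\ref{gen} follows the transversality approach of Uhlenbeck
\cite{Uh} and Henry \cite{He}, including Henry's idea of testing a second
variation on rapidly oscillating perturbations; see also \cite{PZ}. Generic
nonvanishing of the means of eigenfunctions, which we reprove in our classes of
domains, is a theorem of Boulard \cite{Bo}.

\section{NS/Euler system on a disc. Definitions and problem setting}

\subsection{Vorticity form}
Let $M=\{|z|\le1\}$, where $z=x_1+ix_2=re^{i\theta}$, and let $M^\circ$ be the
interior of $M$. We equip $M$ with the metric $\rho|dz|^2$, where $\rho=e^a$ and
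$a\in C^\infty(M)$. Every smooth Riemannian disc has this form. A smooth bounded
simply connected planar domain with Riemann map $\Phi$ corresponds to the
harmonic function $a=\log|\Phi'|^2$.

The subscript $0$ marks Euclidean operators. The area form is $\sigma=\rho\,dx$,
and
\[
\Delta=\rho^{-1}\Delta_0,\qquad
X_fg=\{f,g\}=\rho^{-1}(\partial_1f\,\partial_2g-\partial_2f\,\partial_1g).
\]
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the product of
$L_2=L_2(M,\sigma)$. Let $G=(-\Delta)^{-1}$ with the Dirichlet condition, and let
$\CD$ be the space of smooth functions vanishing on $\partial M$.

Fix modes $f_1,\dots,f_l\in\CD$, with $-\Delta f_k=\lambda_kf_k$. The vorticity
satisfies
\begin{equation}\label{ns}
\partial_tw=Q(w)+\nu\Delta w+\sum_{k=1}^lv_k(t)f_k,\qquad Q(w)=\{Gw,w\},
\qquad w|_{\partial M}=0 .
\end{equation}
We take initial data in $V=H^2\cap H^1_0$ and essentially bounded controls. We
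use the classical 2D well-posedness theory. There is a unique global solution,
continuous in $L_2$. On a bounded time interval it is bounded in $V$, uniformly
for bounded sets of data and controls. For $\nu=0$ the boundary condition is
propagated by the flow.

\subsection{Controllability}
The following notions come from \cite{AS}.

\begin{definition}\label{def}
The modes $f_1,\dots,f_l$ \emph{control} the system \eqref{ns} if the following
holds for every $T>0$ and $w(0)\in V$.

i) ($L_2$-approximate controllability.) The attainable states $w(T)$ are dense
in $L_2$.

ii) (Solid controllability in projections.) Let $\Pi$ be the orthogonal
projection onto a finite-dimensional subspace $\mathcal L\subset L_2$, and let
$S\subset\mathcal L$ be bounded. There is a compact set $B$ of controls such
that the map $v\mapsto\Pi w(T)$ on $B$, and every continuous map
$B\to\mathcal L$ uniformly close enough to it, has $S$ in its image.
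\end{definition}

Since $Q(f_1)=0$, a solution that starts at $0$ and is forced only along $f_1$
stays on the line $\R f_1$. Hence \emph{one mode never controls the system}.

Put $X_k=X_{f_k}$. The derivative of $Q$ at the steady state $\lambda_kf_k$ is
\[
D_k=X_k(I-\lambda_kG).
\]
The operators $X_kG$ and $(X_kG)^*=-GX_k$ map $L_2$ into $H^1_0$. Thus $D_k$ is a
bounded perturbation of the generator of the unitary transport group $e^{tX_k}$.
It generates a group $e^{tD_k}$ on $L_2$, which preserves $\CD$.

As in \cite[Corollary 6.2]{AS}, let $\mathcal F\subset\CD$ be the smallest linear
space that contains $f_1,\dots,f_l$ and is invariant under $D_1,\dots,D_l$.

\section{Lie extensions}\label{ext}

Let $w$ solve \eqref{ns} on $[0,\tau]$. Let $\tilde w$, with values in $V$, solve
the same equation up to an additional term $R$. The difference $e=w-\tilde w$
satisfies
\[
\partial_te=\{Gw,e\}+\{Ge,\tilde w\}+\nu\Delta e-R .
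\]
Since $\|\{Ge,\tilde w\}\|\le C\|\nabla Ge\|_{L_4}\|\nabla\tilde w\|_{L_4}
\le C\|e\|\,\|\tilde w\|_{H^2}$, we get
\begin{equation}\label{stab}
\|e(\tau)\|\le\exp\Big(C\int_0^\tau\|\tilde w\|_{H^2}dt\Big)
\Big(\|e(0)\|+\int_0^\tau\|R\|dt\Big).
\end{equation}
In particular $w(\tau)\in L_2$ depends continuously on the control.

\begin{definition}
Let $\Psi_p(w)=\Lambda w+g_p$, where $\Lambda$ is a bounded operator on $L_2$
and $g_p\in L_2$ depends continuously on a parameter $p$ in a compact space. The
family $\Psi_p$ is \emph{realizable} if for every bounded $K\subset V$ and every
$\eps>0$ there are $\tau\in(0,\eps)$ and controls $v^p\in L_\infty(0,\tau;\R^l)$,
continuous in $p$, such that
\[
\|w^p(\tau)-\Psi_p(w(0))\|<\eps\quad\text{for all $p$ and all } w(0)\in K .
\]
We denote by $\mathcal C$ the set of $f\in L_2$ for which the family
$w\mapsto w+sf$, $s\in[0,1]$, is realizable.
\end{definition}

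A composition of realizable families is realizable, because the states reached
at the first stage form a bounded subset of $V$. Realizability is also preserved
by continuous changes of parameter and by uniform limits of $g_p$. Therefore
$\mathcal C$ is a closed convex cone, and $\mathcal E=\mathcal C\cap(-\mathcal C)$
is a closed subspace.

\begin{proposition}\label{cone}
The space $\mathcal E$ contains $f_1,\dots,f_l$ and is invariant under all
$e^{tD_k}$. If $f\in\mathcal E\cap\CD$, then $Q(f)\in\mathcal C$.
\end{proposition}

\begin{proof}
Given $K$ and $\eps$, choose a finite subset of $\CD$ which is an $\eps$-net for
$K$ in $L_2$. For $b$ in this net, $s\in[0,1]$, a fixed $t_0>0$ and small
$\delta>0$, consider the approximate solutions
\begin{align*}
\tilde w&=b\pm(t/\delta)sf_k, && 0\le t\le\delta, && v_k=\pm s/\delta;\\
\tilde w&=\pm\delta^{-1}\lambda_kf_k+e^{\pm(t/\delta)D_k}b, && 0\le t\le\delta t_0,
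 && v_k=\pm\nu\lambda_k^2/\delta;\\
\tilde w&=(s/\delta)^{1/2}f+b+(t/\delta)sQ(f), && 0\le t\le\delta, && v=0 .
\end{align*}
Controls not listed are zero. The residuals are $O(1)$, $O(1)$ and
$O(\delta^{-1/2})$, so their time integrals tend to $0$ with $\delta$. The
integrals of $\|\tilde w\|_{H^2}$ have limits independent of $b$ and $\eps$. By
\eqref{stab}, for small $\delta$ every solution starting within $2\eps$ of
$\tilde w(0)$ ends within $C\eps$ of the final value of $\tilde w$, with $C$
independent of $\eps$.

The first line gives $\pm f_k\in\mathcal C$. In the other two cases, we precede
the motion by an approximate translation by the large constant term of
$\tilde w$, and follow it by the opposite translation. This realizes
$e^{\pm t_0D_k}$ and $w\mapsto w+sQ(f)$. Finally, conjugating the translation by
$sf$ with $e^{tD_k}$ gives the translation by $se^{tD_k}f$.
\end{proof}

Differentiating in $t$, we see that $\mathcal F\subset\mathcal E$.

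\begin{proposition}\label{suff}
Suppose that $\mathcal E=L_2$, or that $\nu>0$ and $\mathcal E$ is dense in
$H^{-1}$. Then the modes control the system.
\end{proposition}

\begin{proof}
We claim that for every compact $\mathcal P\subset L_2$ and every $\eps>0$ there
are controls $v^p$ on $[0,T]$, continuous in $p\in\mathcal P$, with
$\|w^p(T)-p\|<\eps$. This gives i). For ii), let $\mathcal P$ be a closed ball in
$\mathcal L$ containing the $1$-neighbourhood of $S$, and take $\eps=1/2$. By
Brouwer's fixed point theorem, every continuous map $\mathcal P\to\mathcal L$
that moves points by at most $1$ covers $S$.

Let $\mathcal E=L_2$, and let $w^0$ be the uncontrolled solution. Projecting
$p-w^0(T)$ onto a large finite-dimensional subspace of $\mathcal E$ gives a
uniform approximation $g_p$, and the family $w\mapsto w+g_p$ is realizable.
Realize it on $K=w^0([0,T])$ in a short time $\tau$, and use these controls on
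$[T-\tau,T]$. Since $w^0(T-\tau)$ is close to $w^0(T)$, the claim follows.

In the second case the same argument proves the claim with the $H^{-1}$ norm.
After a spectral truncation we may assume that $\mathcal P$ is bounded in $V$.
By \eqref{stab}, the free evolution over some short time $t\in(0,T)$ moves the
points of $\mathcal P$ by less than $\eps/2$. On sets bounded in $H^{-1}$, this
evolution is Lipschitz in $H^{-1}$ (the 2D energy estimate for velocities) and
bounded into $H^1$ (parabolic smoothing). So it is uniformly continuous from
$H^{-1}$ to $L_2$ on such sets. It remains to approach $p$ in $H^{-1}$ at time
$T-t$ and then to switch the control off.
\end{proof}

\section{Lie rank and orbits of fluid particles}

The smooth vector fields tangent to $\partial M$ are the sections of a rank two
bundle $\bT M$. It coincides with $TM$ over $M^\circ$ and has the frame
$\partial_\theta$, $(1-r)\partial_r$ near $\partial M$. For $f\in\CD$ put
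$\alpha_f=\partial_rf|_{\partial M}$, and let a prime denote $\partial_\theta$.
At boundary points, for $f,g\in\CD$,
\begin{equation}\label{bdry}
X_f=\rho^{-1}\big(\alpha_f\,\partial_\theta+\alpha_f'\,(1-r)\partial_r\big)
\ \text{ in }\bT M,\qquad
\alpha_{\{f,g\}}=\rho^{-1}(\alpha_f\alpha_g'-\alpha_f'\alpha_g).
\end{equation}
We write $\alpha_k=\alpha_{f_k}$.

\begin{definition}[Lie rank condition]
The modes satisfy {\rm(LR)} if the fields $X_1,\dots,X_l$ and their iterated
brackets span $\bT_xM$ at every $x\in M$.
\end{definition}

This condition is stable under $C^\infty$-small changes of $\rho$ and the $f_k$.
Let $\Gamma$ be the group of area-preserving diffeomorphisms generated by the
flows of the $X_k$. Let $L$ be the linear span of the fields $g_*X_k$,
$g\in\Gamma$.

\begin{lem}\label{orb}
Assume {\rm(LR)}. Then:

i) $\Gamma$ is transitive on $M^\circ$ and on $\partial M$;

ii) some $g\in\Gamma$ has a fixed point on $\partial M$ at which the derivative of
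$g|_{\partial M}$ lies in $(0,1)$;

iii) at each $x\in M^\circ$, the $1$-jets of the fields of $L$ fill the
five-dimensional space of $1$-jets of divergence-free fields;

iv) for $x\in M^\circ$ and $y\in M\setminus\{x\}$, the evaluation map
$L\to T_xM\oplus\bT_yM$ is onto.
\end{lem}

\begin{proof}
i) This is the Rashevsky--Chow theorem.

ii) By \eqref{bdry} and (LR), some Wronskian $\alpha_j\alpha_k'-\alpha_j'\alpha_k$
is not identically zero. So near some boundary point there is a coordinate $s$
on $\partial M$ in which $X_j=\partial_s$ and $X_k=b(s)\partial_s$, with
$b'(0)\ne0$. Follow $X_k$ for a small time $t$, and bring the point $0$ back along
$X_j$. The derivative of this map at $0$ is $1+tb'(0)+O(t^2)$, and we choose the
sign of $t$.

iii) The $C^\infty$ closure $\g$ of $L$ is $\Gamma$-invariant. It is a Lie algebra,
since the flows of the fields $g_*X_k$ lie in $\Gamma$. It suffices to prove iii)
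and iv) for $\g$. For $y\in M$ let $\g_y$ be the kernel of the evaluation map
$\g\to\bT_yM$. By (LR), it is a subalgebra of codimension $2$.

For $x\in M^\circ$ let $\mathfrak h_x\subset\mathfrak{sl}(T_xM)$ consist of the
linear parts of the fields of $\g_x$. These algebras are carried into each other
by $\Gamma$. They depend smoothly on $x$, because the flows of two suitable fields
$g_*X_k$ give local coordinates. They are nonzero, because at a maximum of
$|f_1|$ we have $df_1=0$ and $\Delta f_1\neq0$. A nonzero proper subalgebra of
$\mathfrak{sl}_2(\R)$ is either conjugate to $\mathfrak{so}_2$, or has exactly one
or two invariant lines.

In the first case $M^\circ$ carries a $\Gamma$-invariant metric with area form
$\sigma$. A homogeneous metric is complete and has constant curvature. On an open
disc such a metric has infinite area, which is a contradiction.

In the second case the simply connected surface $M^\circ$ carries a continuous
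$\Gamma$-invariant line field. Take a closed regular level curve of $f_1$ in
$M^\circ$. It is a periodic orbit of $X_1$, so the line field is everywhere tangent
or everywhere transversal to it. The line field then has index $1$ along the
curve. This is impossible, since it has no singularities inside.

Hence $\mathfrak h_x=\mathfrak{sl}(T_xM)$, which proves iii).

iv) Every $Y\in\g_y$ acts on $\g/\g_y$ with zero trace. For interior $y$ this holds
because $\divv Y=0$. For $y\in\partial M$ the action is even nilpotent, by
\eqref{bdry}. Let $N\subset T_xM$ be the set of values at $x$ of the fields of
$\g_y$. We must show that $\dim N=2$.

Suppose $\dim N=1$. Then $\mathfrak k=\g_x\cap\g_y$ has codimension $1$ in $\g_x$
and preserves $N$. By iii), it is the full preimage in $\g_x$ of the stabilizer of
$N$ in $\mathfrak{sl}(T_xM)$. Choose $Y\in\mathfrak k$ such that $\ad Y$ acts as $1$
on $N\subset T_xM=\g/\g_x$. It acts as $-1$ on $T_xM/N=\g/(\g_x+\g_y)$, and as $-2$ on
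\[
(\g_x+\g_y)/\g_y=\g_x/\mathfrak k=\operatorname{Hom}(N,T_xM/N).
\]
Its trace on $\g/\g_y$ is $-3$, a contradiction.

Suppose $N=0$, so that $\g_y=\g_x$. By iii) the action on $\g/\g_y$ is not
nilpotent, so $y\in M^\circ$. By Sussmann's orbit theorem \cite{Su}, the orbit of
$(x,y)$ under the diagonal action of $\Gamma$ is a connected immersed manifold
whose tangent spaces are the values of $L$. Thus it is a surface, and both of its
projections to $M^\circ$ are equivariant local diffeomorphisms. Coordinate
neighbourhoods given by two flows are evenly covered. So both projections are
coverings, and hence diffeomorphisms.

The orbit is therefore the graph of a diffeomorphism $\tau$ of $M^\circ$ which
commutes with $\Gamma$ and has no fixed point. The form $\tau^*\sigma$ is
$\Gamma$-invariant and the area is finite, so $\tau^*\sigma=\pm\sigma$. By
Brouwer's plane translation theorem \cite{Fr}, an orientation-preserving
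homeomorphism of the plane without fixed points has only wandering points. Since
$\tau^2$ preserves orientation and a finite area, it has a fixed point. By
transitivity, $\tau^2$ is the identity. But a free involution of an open disc
would have a quotient of Euler characteristic $1/2$. This contradiction proves
iv).
\end{proof}

\section{Invariant subspaces of the linearized Euler groups}\label{inv}

\begin{thm}[alternative for invariant subspaces]\label{dich}
Assume {\rm(LR)}. A closed subspace $E\subset L_2$ which is invariant under all
$e^{tD_k}$, $t\in\R$, has finite dimension or finite codimension.
\end{thm}

We complexify $L_2$ and let $P$ be the orthogonal projection onto $E$. To a product
$T=e^{t_1D_{k_1}}\cdots e^{t_mD_{k_m}}$ we associate
$U=e^{t_1X_{k_1}}\cdots e^{t_mX_{k_m}}$, which is composition with an element of
$\Gamma$. By Duhamel's formula,
\begin{equation}\label{smooth}
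T-U\ \text{ and }\ T^*-U^{-1}\ \text{ are bounded from $L_2$ to $H^1_0$.}
\end{equation}

\subsection{The local alternative}

\begin{lem}\label{local}
Assume {\rm(LR)}. There are a function $\chi_0\in C_c^\infty(M^\circ)$, equal to
$1$ on a nonempty open set, and a constant $C$ with the following property. For
every $E$ as above, one of the operators $\chi_0P$, $\chi_0(I-P)$ maps $L_2$ to
$H^{1/3}$ with norm at most $C$. The same $\chi_0$ and $C$ serve for all metrics
and modes sufficiently $C^\infty$-close to the given ones.
\end{lem}

\begin{proof}
\emph{Step 1: commutators.} For $T$ and $U$ as above,
\begin{multline*}
Te^{tD_k}T^{-1}-Ue^{tX_k}U^{-1}=T(e^{tD_k}-e^{tX_k})T^{-1}\\
+(T-U)(e^{tX_k}-I)T^{-1}+U(e^{tX_k}-I)(T^{-1}-U^{-1}).
\end{multline*}
By \eqref{smooth}, this has norm $O(|t|)$ as $t\to0$. So the vector field
$Y=UX_kU^{-1}$ satisfies $\|(I-P)e^{tY}P\|=O(|t|)$. Taking adjoints and changing
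the sign of $t$, we obtain $\|[P,e^{tY}]\|=O(|t|)$. Hence $[Y,P]$ is bounded for
every $Y\in L$.

Let $P(x,y)$ be the distribution kernel of $P$ on $M^\circ\times M^\circ$, with
respect to $\sigma$. Let $\mathcal M$ be the set of smooth vector fields $Z$ on
$M\times M$ such that $ZP(x,y)$ is the kernel of a bounded operator. We have shown
that $\hat Y=Y_x+Y_y$ belongs to $\mathcal M$ for $Y\in L$.

Multiplying a kernel by $c\in C^\infty(M\times M)$ preserves boundedness. Indeed,
$c$ extends to a torus, and its Fourier series converges absolutely. So
\emph{$\mathcal M$ is a module over $C^\infty(M\times M)$.}

By Lemma~\ref{orb} iv), the fields $\hat Y$ span $T_xM\oplus\bT_yM$ when
$x\in M^\circ$ and $y\ne x$. A partition of unity therefore gives
\begin{equation}\label{off}
\chi'P\chi'':L_2\to H^1\ \text{ is bounded}
\end{equation}
whenever $\chi'\in C_c^\infty(M^\circ)$ and $\chi''\in C^\infty(M)$ have disjoint
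supports.

\emph{Step 2: the diagonal.} Near a point $x_0\in M^\circ$ choose coordinates in
which $\sigma$ is Lebesgue measure. On the product use the variables $y$ and
$v=x-y$. Then
\[
\hat Y=Y(y)\cdot\partial_y+(Y(y+v)-Y(y))\cdot\partial_v .
\]
Let $Z_1,\dots,Z_5$ be the fields
\[
\partial_{y_1},\quad\partial_{y_2},\quad v_1\partial_{v_2},\quad v_2\partial_{v_1},
\quad v_1\partial_{v_1}-v_2\partial_{v_2}.
\]
Each field $v_iv_j\partial_{v_k}$ is a combination of $Z_3,Z_4,Z_5$ with coefficients
linear in $v$. By Taylor's formula, $\hat Y=\sum c_m(y,v)Z_m$, where the $c_m$ are
smooth and the $c_m(y,0)$ are the components of the $1$-jet of $Y$ at $y$.

By Lemma~\ref{orb} iii), there are five fields in $L$ whose coefficient matrix is
invertible near $(x_0,0)$. Thus $Z_1,\dots,Z_5$ belong to $\mathcal M$ locally.

Let $0\le\chi\le1$ be a cutoff with small support, equal to $1$ near $x_0$. Regard
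$S=\chi P\chi$ as an operator on $L_2(\R^2)$, and put $R_j=[x_j,S]$. We have shown
that
\[
[\partial_1,S],\quad[\partial_2,S],\quad\partial_2R_1,\quad\partial_1R_2,\quad
\partial_1R_1-\partial_2R_2
\]
are bounded. The symbol
$(b_1,b_2)\mapsto(\xi_2b_1,\ \xi_1b_2,\ \xi_1b_1-\xi_2b_2)$ is injective for
$\xi\neq0$. Hence $R_j$ maps $L_2$ to $H^1$. Being skew-adjoint, it also maps
$H^{-1}$ to $L_2$.

\emph{Step 3: a symbol for $S$.} Let $\beta\in C_c^\infty(\R^2\setminus0)$ be real
and equal to $1$ for $1/8\le|\xi|\le8$. Put $D=-i\partial$ and
$B_\hbar=S\beta(\hbar D)$, $0<\hbar\le1$. By Step 2,
\begin{equation}\label{lip}
\|[x_j,B_\hbar]\|+\|[\hbar D_{x_j},B_\hbar]\|\le C\hbar .
\end{equation}
We use standard facts about coherent states; see \cite{Fo}. For
$\zeta=(q,p)\in\R^4$ let
\[
W_\zeta=e^{i(p\cdot x-q\cdot\hbar D)/\hbar},\qquad
e_\zeta=W_\zeta\big((\pi\hbar)^{-1/2}e^{-|x|^2/2\hbar}\big),\qquad
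d\mu=(2\pi\hbar)^{-2}d\zeta .
\]
The map $u\mapsto(u,e_\zeta)$ is an isometry into $L_2(d\mu)$, and
$|(e_\zeta,e_{\zeta'})|^2=e^{-|\zeta-\zeta'|^2/2\hbar}$. For a bounded function $b$,
the operator $\operatorname{Op}(b)u=\int b(\zeta)(u,e_\zeta)e_\zeta\,d\mu$ satisfies
\begin{equation}\label{aw}
\|\operatorname{Op}(b)u\|^2\le\int|b(\zeta)|^2|(u,e_\zeta)|^2d\mu .
\end{equation}
If $B$ is a bounded operator and $b(\zeta)=(Be_\zeta,e_\zeta)$, then
\[
\operatorname{Op}(b)=\int e^{-|\zeta|^2/2\hbar}\,W_\zeta BW_\zeta^*\,d\mu .
\]
Indeed, both sides are weak-$*$ continuous in $B$, and for $B=W_{\zeta'}$ both equal
$e^{-|\zeta'|^2/2\hbar}W_{\zeta'}$.

By \eqref{lip}, $\|W_\zeta B_\hbar W_\zeta^*-B_\hbar\|\le C|\zeta|$. Hence
$b_\hbar(\zeta)=(B_\hbar e_\zeta,e_\zeta)$ is Lipschitz uniformly in $\hbar$, and
\begin{equation}\label{symb}
\|B_\hbar-\operatorname{Op}(b_\hbar)\|\le C\hbar^{1/2},\qquad
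\|B_\hbar e_\zeta-b_\hbar(\zeta)e_\zeta\|\le C\hbar^{1/2}.
\end{equation}
The second bound follows from the first and from \eqref{aw} applied to
$b_\hbar-b_\hbar(\zeta)$.

\emph{Step 4: the symbol is close to $0$ or to $1$.} Let $K$ be a closed disc about
$x_0$ such that $\chi=1$ near $K$. Put
\[
\Omega=K\times\{1/4\le|p|\le4\},\qquad m_\hbar(\zeta)=(Se_\zeta,e_\zeta)\in[0,1].
\]
For $\zeta\in\Omega$ we have $\beta(\hbar D)e_\zeta=e_\zeta+O(\hbar^\infty)$. So
$b_\hbar=m_\hbar+O(\hbar^\infty)$ on $\Omega$, and \eqref{symb} gives
$\|Se_\zeta\|^2=m_\hbar(\zeta)^2+O(\hbar^{1/2})$.

On the other hand, $S-S^2=\chi P(1-\chi^2)P\chi$. Up to $O(\hbar^\infty)$, the state
$e_\zeta$ is supported in a small neighbourhood of $K$, and
$\|e_\zeta\|_{H^{-1}}=O(\hbar)$. By \eqref{off}, $((S-S^2)e_\zeta,e_\zeta)=O(\hbar)$.
Therefore
\[
m_\hbar(1-m_\hbar)=O(\hbar^{1/2})\quad\text{on }\Omega .
\]
The function $m_\hbar(\zeta)$ is continuous on the connected set
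$(0,\hbar_0]\times\Omega$. For small $\hbar_0$ it follows that either
$m_\hbar=O(\hbar^{1/2})$ on the whole set, or $1-m_\hbar=O(\hbar^{1/2})$ on the whole
set. The projection $I-P$ satisfies the same commutator bounds as $P$. Replacing
$P$ by $I-P$ if necessary, we may assume the first case.

Let $\chi_0$ be a real cutoff supported in the interior of $K$. Let $\beta_0$ be a
Littlewood--Paley cutoff supported in $1/2\le|\xi|\le2$. For
$u=\chi_0\beta_0(\hbar D)f$, the integral of $|(u,e_\zeta)|^2$ outside $\Omega$ is
$O(\hbar^\infty)\|f\|^2$, and $\beta(\hbar D)u=u+O(\hbar^\infty)\|f\|$. By \eqref{aw}
and \eqref{symb}, $\|Su\|\le C\hbar^{1/2}\|f\|$. Taking adjoints,
\[
\|\beta_0(\hbar D)\chi_0P\chi\|\le C\hbar^{1/2}.
\]
Summation over dyadic $\hbar$ shows that $\chi_0P\chi$ maps $L_2$ to $H^{1/3}$. The
operator $\chi_0P(1-\chi)$ is covered by \eqref{off}.

\emph{Uniformity.} By compactness, we have used only finitely many products $T$.
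The constants depend only on the norms in \eqref{smooth} for these products and
their inverses, on finitely many derivatives of the data, and on lower bounds for
finitely many determinants on compact sets. The chart of Step 2 can be taken to be
$(x_1,\int\rho\,dx_2)$. All these quantities are independent of $E$ and locally
uniform in the metric and the modes.
\end{proof}

\subsection{From a local bound to finite dimension}

\begin{lem}\label{global}
Assume {\rm(LR)}. Let $E'$ be a closed subspace invariant under all $e^{tD_k}$, or
under all their adjoints. If $\|\chi_0f\|_{H^{1/3}}\le C\|f\|$ for $f\in E'$, then
$\dim E'<\infty$.
\end{lem}

\begin{proof}
By \eqref{smooth}, composition with any $g\in\Gamma$ differs from an operator
preserving $E'$ by a bounded operator $L_2\to H^1$. Since $\Gamma$ is transitive on
$M^\circ$, the inclusion $E'\to H^{1/3}_{loc}(M^\circ)$ is continuous. So for each
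compact $N\subset M^\circ$, the restriction of $E'$ is bounded into $L_3(N)$ and
compact into $L_2(N)$.

It suffices to prove that the restriction of $E'$ to a neighbourhood of one boundary
point is compact in $L_2$. By transitivity the same then holds at every boundary
point, and so the unit ball of $E'$ is compact.

Take $g$ from Lemma~\ref{orb} ii). As $g$ preserves area, its derivative at the
fixed point has eigenvalues $\gamma<1$ and $1/\gamma$. Choose coordinates
$(s_1,s_2)$, with $M=\{s_2\ge0\}$ locally, that diagonalize it. Let
$B=\{|s_1|\le\eta,\ 0\le s_2\le\eta\}$. For small $\eta$ there is $\kappa>1$ such that
\[
|s_1\circ g|\le\eta,\qquad s_2\circ g\ge\kappa s_2\qquad\text{on }B .
\]
Every point of $B\cap M^\circ$ eventually leaves $B$, and at its first exit it lies in
the compact set $N=g(B)\cap\{s_2\ge\eta\}\subset M^\circ$. Let $B_n$ be the set of
points whose first exit occurs at step $n$. Then $\sigma(B_n)\le C\kappa^{-n}$.

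Let $Uf=f\circ g^{-1}$, and let $T=U+R$ preserve $E'$, with $R:L_2\to H^1$ bounded.
We have
\[
U^n=T^n-\sum_{m<n}U^{n-1-m}RT^m ,
\]
and $U$ is an isometry of $L_3$. Hence for $f\in E'$
\[
\|f\|_{L_3(B_n)}\le\|U^nf\|_{L_3(N)}\le C\sum_{m\le n}\|T^mf\| .
\]
Fix $\vartheta$ with $1<\vartheta<\kappa^{1/6}$. The operator $T$ is a compact
perturbation of a unitary operator. So its spectrum outside the closed unit disc
consists of isolated eigenvalues of finite multiplicity. Therefore
$\|T^mf\|\le C\vartheta^m\|f\|$ on a closed subspace $H$ of finite codimension. By
H\"older's inequality,
\[
\|f\|_{L_2(B_n)}\le C(\vartheta\kappa^{-1/6})^n\|f\|,\qquad f\in E'\cap H .
\]
Each $B_n\subset g^{-n}(N)$ is relatively compact in $M^\circ$. Thus the restriction
$E'\cap H\to L_2(B)$ is a norm-convergent sum of compact operators. As $H$ has
finite codimension, the restriction $E'\to L_2(B)$ is compact.
\end{proof}

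\begin{proof}[Proof of Theorem~\ref{dich}]
By Lemma~\ref{local}, Lemma~\ref{global} applies to $E$ or to $E^\perp$.
\end{proof}

\section{Abstract controllability criterion}

Let $\mathcal I$ be the space of $\psi\in C^\infty(M)$ such that $X_\psi$ is a Killing
field tangent to $\partial M$. It is finite-dimensional. It reduces to the constants
unless $M$ has a continuous symmetry.

\begin{thm}[controllability criterion]\label{crit}
Assume that {\rm(LR)} holds, that $\dim\mathcal F=\infty$, and that no nonzero
$\psi\in\mathcal I$ is orthogonal to all the $f_k$. Then $f_1,\dots,f_l$ control the
system \eqref{ns} for every $\nu\ge0$. For $\nu>0$ the last assumption is needed only
for those $\psi\in\mathcal I$ which vanish on $\partial M$.
\end{thm}

\begin{proof}
By Proposition~\ref{cone} and Theorem~\ref{dich}, $\mathcal E$ has finite codimension
$d$. Let $\psi\in L_2$ satisfy $(f,\psi)\le0$ for all $f\in\mathcal C$. Then $\psi$ is
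orthogonal to the $f_k$. We show that $\psi\in\mathcal I$.

For $\eta$ with $\eta,\Delta\eta\in\CD$ put
\[
q(\eta)=(Q(-\Delta\eta),\psi)=-(\{\eta,\Delta\eta\},\psi).
\]
By Proposition~\ref{cone}, $q(\eta)\le0$ whenever $\Delta\eta\in\mathcal E$. The
quadratic form $q$ is local. So there cannot be $d+1$ functions with disjoint
supports on each of which $q$ is positive. Hence every point of $M$ outside a finite
set $\Sigma$ has a neighbourhood $O$ such that $q(\eta)\le0$ for all $\eta$ supported
in $O$.

Put $Z=X_\psi$ and
$H_{ij}=\frac12(\partial_iZ^j+\partial_jZ^i-\delta_{ij}\divv_0Z)$. Integration by parts
gives
\begin{equation}\label{q}
q(\eta)=-\int\Delta_0\eta\;Z\eta\,dx=\int\sum H_{ij}\partial_i\eta\,\partial_j\eta\,dx
-\frac12\int_{\partial M}(Z\cdot n)(\partial_r\eta)^2d\theta .
\end{equation}
For $\eta\in C_c^\infty(M^\circ)$ this holds in the sense of distributions, without the
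boundary term. If $\psi$ is smooth on $M$, it holds for all admissible $\eta$.

Let $\phi\in C_c^\infty(O\cap M^\circ)$. Add the inequalities $q\le0$ for
$\phi\cos(t\,\xi\cdot x)$ and $\phi\sin(t\,\xi\cdot x)$, and let $t\to\infty$. We get
$\sum\langle H_{ij},\phi^2\rangle\xi_i\xi_j\le0$ for all $\xi$. As $H$ is symmetric and
traceless, $\langle H,\phi^2\rangle=0$. By polarization, $H=0$ on
$M^\circ\setminus\Sigma$.

So $Z$ is holomorphic and divergence-free on $M^\circ\setminus\Sigma$, that is, it is
a Killing field. Along curves, the pair $(Z,\nabla Z)$ of a Killing field satisfies a
linear ODE whose coefficients are smooth on all of $M$. Hence $Z$, and with it $\psi$,
extends smoothly to $M$.

Now \eqref{q} gives $Z\cdot n\ge0$ on $\partial M$, because $\partial_r\eta$ can be
prescribed freely. Since $\int_{\partial M}\rho\,Z\cdot n\,d\theta=0$, the field $Z$ is
tangent to $\partial M$. Thus $\psi\in\mathcal I$.

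Let $\mathcal I_0$ consist of the elements of $\mathcal I$ orthogonal to all the $f_k$.
By the Hahn--Banach theorem $\mathcal C\supset\mathcal I_0^\perp$, and so
$\mathcal E\supset\mathcal I_0^\perp$. If $\mathcal I_0=0$, then $\mathcal E=L_2$. If
$\mathcal I_0\cap H^1_0=0$, then $\mathcal E$ is dense in $H^{-1}$.
Proposition~\ref{suff} completes the proof.
\end{proof}

\section{NS/Euler system on the round disc}

Let $j_{m,k}$ be the $k$-th positive zero of the Bessel function $J_m$.

\begin{thm}[controllability on the round disc]\label{disc}
Let $\rho=1$ and
\[
f_1=J_0(j_{0,1}r),\qquad f_2=J_1(j_{1,1}r)\cos\theta,\qquad f_3=J_0(j_{0,2}r).
\]
For $\nu>0$ the modes $f_1,f_2$ control the system \eqref{ns}. For $\nu=0$ the modes
$f_1,f_2,f_3$ control it.
\end{thm}

\begin{proof}
\emph{Lie rank.} We have $X_1=\omega(r)\partial_\theta$, where $\omega=\partial_rf_1/r$
has no zeros on $[0,1]$. For $0<r<1$, the radial components of $X_2$ and $[X_1,X_2]$
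are nonzero multiples of $\sin\theta$ and $\cos\theta$. At the origin these two fields
are nonzero and orthogonal. On the boundary, $\alpha_1$, $\alpha_2$ and
$\alpha_{\{f_1,f_2\}}$ are nonzero multiples of $1$, $\cos\theta$ and $\sin\theta$. By
\eqref{bdry}, (LR) holds.

\emph{Dimension.} Suppose that $\dim\mathcal F<\infty$. Then the $e^{i\theta}$-components
of the functions $D_1^mf_2$ span a nonzero finite-dimensional $D_1$-invariant space.
It contains an eigenvector $g(r)e^{i\theta}$, with eigenvalue $ic$, say. This function
is smooth on $M$, analytic in $M^\circ$, and $g(1)=0$.

Write $G(ge^{i\theta})=\psi(r)e^{i\theta}$ and
$\Delta_1=\partial_r^2+r^{-1}\partial_r-r^{-2}$. Then
\[
\Delta_1\psi=-g,\qquad(\omega-c)g=\lambda_1\omega\psi .
\]
The function $\psi_0=r(\omega-c)=\partial_rf_1-cr$ satisfies
$\Delta_1\psi_0=-\lambda_1r\omega$. Hence $\psi_0\Delta_1\psi=\psi\Delta_1\psi_0$. So
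$r(\psi_0\partial_r\psi-\psi\partial_r\psi_0)$ is constant, and it vanishes at $r=0$. By
analyticity $\psi=C\psi_0$, and thus $g=C\lambda_1r\omega$. Since $g(1)=0$ and
$\omega(1)\ne0$, we get $g=0$, a contradiction.

\emph{First integrals.} The space $\mathcal I$ is spanned by $1$ and $1-r^2$. For
$k=1,3$,
\[
(f_k,1)=-2\pi\alpha_k/\lambda_k\ne0,\qquad(f_k,1-r^2)=4(f_k,1)/\lambda_k .
\]
As $\lambda_1\neq\lambda_3$, Theorem~\ref{crit} applies in both cases.
\end{proof}

\section{Controllability by two modes on a generic domain}\label{gen}

Let $\mathcal A$ be any one of the following separable Fr\'echet spaces of real
functions $a$:
\begin{itemize}
\item the harmonic functions in $C^\infty(M)$ (flat discs with smooth boundary);
\item the harmonic functions in $|z|<R$, for a fixed $R>1$, with locally uniform
convergence (flat discs with analytic boundary);
\item the whole of $C^\infty(M)$ (Riemannian discs).
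\end{itemize}
In the first two cases $a=\log|\Phi'|^2$ with $\Phi$ holomorphic. The planar domains
form the open subset of $\mathcal A$ on which $\Phi|_M$ is injective.

\begin{thm}[two modes on a generic domain]\label{main}
Fix positive integers $i\ne j$. There is an open dense set
$\mathcal U_{ij}\subset\mathcal A$ such that for $a\in\mathcal U_{ij}$ the $i$-th and
$j$-th Dirichlet eigenvalues are simple, and the two corresponding modes control the
system \eqref{ns}, in the sense of Definition~\ref{def}, for every $\nu\ge0$.

Consequently, on a residual subset of $\mathcal A$, every pair of linearly independent
modes controls the system.
\end{thm}

From now on $(\lambda_1,f_1)$ and $(\lambda_2,f_2)$ denote the $i$-th and $j$-th
eigenpairs, with $\|f_k\|=1$. Let $\mathcal O\subset\mathcal A$ be the open set where
both eigenvalues are simple. On $\mathcal O$ the eigenpairs are smooth in $a$, after a
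local choice of signs. We put $y=1-r$.

\subsection{Variations of a mode}
Omit the index $k$ and let $A=-\Delta_0-\lambda\rho$. Subscripts $h,\tilde h$ denote
derivatives with respect to $a$, extended linearly to complex directions.
Differentiating $Af=0$ gives $\lambda_h=-\lambda\int\rho hf^2dx$ and
\begin{align}
Af_h&=\rho(\lambda h+\lambda_h)f,\label{v1}\\
Af_{h\tilde h}&=\lambda\rho(h\tilde hf+hf_{\tilde h}+\tilde hf_h)\label{v2}\\
&\quad+\lambda_h\rho(\tilde hf+f_{\tilde h})+\lambda_{\tilde h}\rho(hf+f_h)
+\lambda_{h\tilde h}\rho f.\notag
\end{align}
We have $|f|\le Cy$, and Hardy's inequality gives $\|g\|_{H^{-1}}\le C\|yg\|$. Together
with elliptic regularity this yields
\begin{equation}\label{v3}
|\lambda_h|+\|f_h\|_{H^1}\le C\|y^2h\|,\qquad
\|f_h\|_{H^{s+2}}\le C_s\|hf\|_{H^s}\quad(s\ge0).
\end{equation}
We use two special kinds of directions.

\emph{Displacements of the boundary.} For real $\kappa\in C^\infty(\partial M)$, the
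Schwarz integral gives a holomorphic vector field $\xi$, smooth on $M$, with normal
component $\kappa$. Put $h=\divv_0\xi+\xi a$. This function is harmonic if $a$ is, so it
always lies in the $C^\infty(M)$ closure of $\mathcal A$. Since
$\Delta_0(\xi f)=(\xi+\divv_0\xi)\Delta_0f$, we have
\begin{equation}\label{had}
A(\xi f)=\lambda\rho hf,\qquad \xi f|_{\partial M}=\kappa\alpha_f .
\end{equation}

\emph{Peak functions.} For $\zeta\in\partial M$ let $p_{n,\zeta}=((1+z\bar\zeta)/2)^n$,
and put $N_n^2=\int y^2|p_{n,\zeta}|^2dx$. This number does not depend on $\zeta$, and
$N_n\ge cn^{-2}$. Away from $\zeta$, the function $p_{n,\zeta}$ and its derivatives are
exponentially small in $n$. Hence the probability measures
$N_n^{-2}y^2|p_{n,\zeta}|^2dx$ concentrate at $\zeta$, and $\|y^2p_{n,\zeta}\|=o(N_n)$.

By uniqueness for the Cauchy problem, the normal derivative of an eigenfunction is not
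identically zero. The next lemma is a version of results of \cite{Uh,Bo}.

\begin{lem}\label{mean}
The set of $a\in\mathcal O$ with $(f_1,1)\ne0$ is open and dense in $\mathcal A$.
\end{lem}

\begin{proof}
Let $\phi_p$ be an orthonormal basis of the eigenspace of a multiple eigenvalue $\lambda$.
Its first-order splitting is given by the matrix $-\lambda\int\rho h\phi_p\phi_q\,dx$.
By \eqref{had} and Green's formula, for a displacement this matrix equals
$-\int_{\partial M}\kappa\alpha_{\phi_p}\alpha_{\phi_q}d\theta$. If it were scalar for all
$\kappa$, we would have $\alpha_{\phi_1}\alpha_{\phi_2}=0$ and
$\alpha_{\phi_1}^2=\alpha_{\phi_2}^2$, which is impossible. So some direction in
$\mathcal A$ splits $\lambda$. Finitely many small steps lead into $\mathcal O$, and hence
$\mathcal O$ is dense.

Suppose that $m(a)=\int\rho f\,dx$, where $f=f_1$, vanishes on an open subset of
$\mathcal O$. There we can solve $Au=\rho$ with $u\in\CD$ and $(u,f)=0$. For
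$h=p_{n,\zeta}$,
\[
0=m_{h\bar h}=\int\rho f|h|^2dx+2\operatorname{Re}\int\rho hf_{\bar h}\,dx
+\int uAf_{h\bar h}\,dx .
\]
By \eqref{v2}, \eqref{v3} and Hardy's inequality, the last two terms are $O(N_n^2)$. The
first equals $(-\rho\alpha_f(\zeta)+o(1))\int y|h|^2dx$, and
$N_n^2=o\big(\int y|h|^2dx\big)$. Choosing $\zeta$ with $\alpha_f(\zeta)\ne0$ gives a
contradiction.
\end{proof}

\subsection{Genericity of the Lie rank condition}
Let $\Xi=\rho X_1$ and $W=\alpha_1\alpha_2'-\alpha_1'\alpha_2$. If (LR) fails at $z$, then,
up to exchanging $f_1$ and $f_2$, one of the following holds at $z$:
\begin{enumerate}
\item[(a)] $z\in M^\circ$ and $df_1=df_2=0$;
\item[(b)] $z\in M^\circ$, $df_1\ne0$ and $\Xi f_2=\Xi^2f_2=\Xi^3f_2=0$;
\item[(c)] $z\in\partial M$ and $\alpha_1=\alpha_2=0$;
\item[(d)] $z\in\partial M$, $\alpha_1\ne0$ and $W=W'=0$.
\end{enumerate}
For (b) we use that $(\ad X_1)^mX_2=X_{X_1^mf_2}$ is parallel to $X_1$ exactly where
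$X_1^{m+1}f_2=0$. For (d) we use \eqref{bdry}.

Write the equations of any one of these cases as $J(a,z)=0$. Here $J$ takes values in
$\R^m$, the point $z$ ranges over $\mathcal Z=M^\circ$ or $\mathcal Z=\partial M$, and
$m>\dim\mathcal Z$. The components of $J$ are polynomials in the jets of $f_1,f_2$ at $z$,
homogeneous in each of these functions. Each of the four conditions is invariant under
local diffeomorphisms of $M$.

\begin{lem}\label{hess}
Let one of {\rm(a)--(d)} hold at $(a,z_0)$, with $a\in\mathcal O$. Suppose that
$c\cdot dJ(a,z_0)=0$ for some $c\in\R^m\setminus0$, where $d$ is the differential in both
variables. Then the Hessian of $\Theta=c\cdot J(\cdot,z_0)$ at $a$ has infinite rank on the
harmonic polynomials.
\end{lem}

\begin{proof}
The linearization of $c\cdot J$ with respect to $(f_1,f_2)$ has the form
$\ell_1(w_1)+\ell_2(w_2)$, where each $\ell_k$ is a combination of derivatives at $z_0$. By
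homogeneity, $\ell_k(f_k)=0$.

Define a functional $u_k$ on $C^\infty(M)$ by $\langle u_k,g\rangle=\ell_k(w)$, where
$w\in\CD$ is any solution of $A_kw=g-\big(\int gf_k\,dx\big)\rho f_k$. It has finite order,
and
\begin{equation}\label{u}
\langle u_k,\rho f_k\rangle=0,\qquad\langle u_k,A_kw\rangle=\ell_k(w)\quad(w\in\CD).
\end{equation}
If $g$ vanishes in a fixed neighbourhood of $z_0$, local elliptic regularity gives
$|\langle u_k,g\rangle|\le C\|g\|_{H^{-1}}$. So away from $z_0$ the functional $u_k$ is
locally an $H^1_0$ function solving $A_ku_k=0$. It is therefore smooth on
$M\setminus\{z_0\}$ and vanishes on the boundary. Put $\beta_k=\partial_ru_k$ on
$\partial M\setminus\{z_0\}$.

\emph{First variation.} Take a displacement with $\kappa$ supported away from $z_0$. By
\eqref{v1}, \eqref{had}, \eqref{u} and Green's formula,
\[
0=\Theta_h=\sum_k\langle u_k,A_k(\xi f_k)\rangle
=\sum_k\ell_k(\xi f_k)+\int_{\partial M}\kappa\sum_k\alpha_k\beta_k\,d\theta .
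\]
Near $z_0$ the field $\xi$ generates local diffeomorphisms $g_t$ of $M$. By invariance, the
functions $f_k\circ g_t$ satisfy our equations at the point $g_t^{-1}(z_0)$. Differentiating
at $t=0$ and using $c\cdot\partial_zJ=0$, we get $\sum_k\ell_k(\xi f_k)=0$. Hence
\begin{equation}\label{id1}
\alpha_1\beta_1+\alpha_2\beta_2=0\quad\text{on }\partial M\setminus\{z_0\}.
\end{equation}

\emph{Second variation.} Suppose that the Hessian has finite rank. By \eqref{v2} and
\eqref{u}, it differs by a form of finite rank from
\[
\mathcal H(h,\tilde h)=\sum_k\lambda_k\big\langle u_k,\
\rho(h\tilde hf_k+hf_{k,\tilde h}+\tilde hf_{k,h})\big\rangle .
\]
So $\mathcal H$ has finite rank.

Take $h=p_{n,\zeta}$ and $\tilde h=\overline{p_{n,\zeta'}}$, with $\zeta,\zeta'\neq z_0$. A
small neighbourhood of $z_0$ contributes an exponentially small amount, since the norms of
$f_{k,h}$ and $f_{k,\tilde h}$ grow polynomially in $n$. Elsewhere $|u_k|\le Cy$. So by
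\eqref{v3} the second and third terms are $o(N_n^2)$. The function $u_kf_k/y^2$ has boundary
value $\alpha_k\beta_k$. Therefore
\[
\lim_{n\to\infty}N_n^{-2}\,\mathcal H(p_{n,\zeta},\overline{p_{n,\zeta'}})=
\begin{cases}\rho\sum_k\lambda_k\alpha_k\beta_k(\zeta),&\zeta=\zeta',\\
0,&\zeta\ne\zeta'.\end{cases}
\]
As the rank is finite, the diagonal value is nonzero for only finitely many $\zeta$. By
continuity,
\begin{equation}\label{id2}
\lambda_1\alpha_1\beta_1+\lambda_2\alpha_2\beta_2=0\quad\text{on }\partial M\setminus\{z_0\}.
\end{equation}

\emph{Conclusion.} Since $\lambda_1\ne\lambda_2$, the identities \eqref{id1} and \eqref{id2}
give $\alpha_k\beta_k=0$ for $k=1,2$. So $\beta_k$ vanishes on an arc. By unique
continuation, $u_k$ is supported at $z_0$. By \eqref{u}, $\ell_k(w)=0$ for every $w\in\CD$
such that $A_kw$ is flat at $z_0$.

By the formal solvability of the Cauchy problem and Borel's lemma, such $w$ exist with any
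prescribed Taylor series of Cauchy data on a curve through an interior point $z_0$. If
$z_0\in\partial M$, they exist with any prescribed Taylor series of $\alpha_w$.

In case (a) the $\ell_k$ are directional derivatives, not both zero. In case (b),
$\ell_2(w)=\sum c_p\Xi^pw(z_0)$ is a nontrivial combination of derivatives along a curve. In
case (c), $\ell_k(w)=c_k\alpha_w(z_0)$. In case (d), $\ell_2(w)$ is the value at $z_0$ of
\[
c_1(\alpha_1\alpha_w'-\alpha_1'\alpha_w)+c_2(\alpha_1\alpha_w''-\alpha_1''\alpha_w).
\]
In each case some such $w$ has $\ell_k(w)\ne0$, a contradiction.
\end{proof}

\begin{proposition}\label{LRgen}
Condition {\rm(LR)} holds for $f_1,f_2$ on an open dense subset of $\mathcal O$.
\end{proposition}

\begin{proof}
We use an elementary form of transversality. Let $F(a,p)\in\R^N$ be smooth, where $p$ ranges
over a manifold of dimension less than $N$. Then the set of $a$ for which there is a $p$ with
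$F(a,p)=0$ and $dF(a,p)$ onto is meagre.

Indeed, near such a zero, $dF$ stays onto when $a$ varies only along a fixed
finite-dimensional subspace $\mathcal A'$. Take a closed product neighbourhood of this kind,
compact in $p$. The projection to $\mathcal A$ of the zeros in it is closed. By a dimension
count it meets every translate of $\mathcal A'$ in a null set, so it is nowhere dense.
Countably many such neighbourhoods suffice.

Taking $F=J$ disposes of the points where one of (a)--(d) holds and $dJ$ is onto. At any other
such point, choose a unit vector $c$ with $c\cdot dJ=0$. Let $N>\dim\mathcal Z+m-1$. By
Lemma~\ref{hess}, there are elements $h_1,\dots,h_N$ of a fixed basis of the harmonic
polynomials such that the map
\[
F(a,z,c)=\big(c\cdot J_{h_p}(a,z)\big)_{p=1}^N,\qquad (z,c)\in\mathcal Z\times S^{m-1},
\]
vanishes at our point and has a surjective differential there. There are countably many such
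maps. So (LR) fails only on a meagre set. It is also an open condition, and $\mathcal A$ is a
Baire space.
\end{proof}

\subsection{Infinitely many directions}

\begin{proposition}\label{infgen}
The functions $g_k=D_1^kf_2$, $k\ge1$, are linearly independent for a residual set of $a$.
\end{proposition}

\begin{proof}
We work in the open dense set where (LR) holds. There $W\not\equiv0$. We have
$g_1=(1-\lambda_1/\lambda_2)\{f_1,f_2\}$, so $\alpha_{g_1}$ is a nonzero multiple of $W/\rho$.
In particular $g_1\neq0$.

Independence of $g_1,\dots,g_N$ is an open condition. Suppose that it is not dense for some
$N$, and take the least such $N$. Then on some open set
\begin{equation}\label{rel}
g_N=\sum_{k<N}c_k(a)g_k ,
\end{equation}
with smooth coefficients $c_k$.

Let a dot denote the derivative in the direction $h=z^n$. Fix an integer $s\ge2$. In the
formulas for $\dot g_k$ below, $O(\cdot)$ refers to the $H^s$ norm as $n\to\infty$. For a fixed
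$\phi\in\CD$ and any integer $t\ge0$,
\[
\|\phi\,\partial^\gamma h\|_{H^t}=O(n^{t+|\gamma|-3/2}).
\]
By \eqref{v3}, $\|\dot f_k\|_{H^{s+1}}=O(n^{s-5/2})$ and $\dot\lambda_k=O(n^{-5/2})$. We claim
that
\begin{equation}\label{asy}
\dot g_k=-g_1X_1^{k-1}h+O(n^{s+k-7/2}),
\end{equation}
so that in particular $\dot g_k=O(n^{s+k-5/2})$.

For $k=1$, the main term comes from the factor $\rho^{-1}$ in the Poisson bracket, and the
other terms are $O(n^{s-5/2})$. Next,
\begin{multline*}
\dot g_{k+1}=X_1\dot g_k-hg_{k+1}+\{\dot f_1,g_k-\lambda_1Gg_k\}\\
-\dot\lambda_1X_1Gg_k-\lambda_1X_1G(\dot g_k+hg_k).
\end{multline*}
If \eqref{asy} holds for $k$ and all $s$, then every term after the first is
$O(n^{s+k-5/2})$. So is $(X_1g_1)X_1^{k-1}h$. This proves \eqref{asy} for $k+1$.

The normal derivative of $g_1X_1^{N-1}h$ on $\partial M$ is
$\alpha_{g_1}(\rho^{-1}\alpha_1\partial_\theta)^{N-1}e^{in\theta}$. Since
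$W\alpha_1^{N-1}\not\equiv0$, its norm in $H^{s-3/2}(\partial M)$ is at least $cn^{s+N-5/2}$ for
large $n$. By the trace theorem and \eqref{asy},
\[
\Big\|\dot g_N-\sum_{k<N}c_k\dot g_k\Big\|_{H^s}\asymp n^{s+N-5/2},\qquad s=2,3 .
\]
By \eqref{rel}, this function equals $\sum\dot c_kg_k$. It lies in a fixed finite-dimensional
space, on which the $H^2$ and $H^3$ norms are equivalent. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
Let $\mathcal U_{ij}$ be the set of $a\in\mathcal O$ such that (LR) holds, $(f_1,1)\ne0$ and
$\dim\mathcal F=\infty$. By Lemma~\ref{mean} and Propositions~\ref{LRgen} and~\ref{infgen}, it
is residual, and hence dense.

\emph{Controllability.} Let $a\in\mathcal U_{ij}$, and suppose that $\psi\in\mathcal I$ is not
constant. The isometries generated by $X_\psi$ preserve the eigenfunctions of simple
eigenvalues, so $X_\psi f_1=X_\psi f_2=0$. The zeros of $X_\psi$ are isolated. Hence
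$\{f_1,f_2\}\equiv0$, which contradicts (LR). Thus $\mathcal I$ consists of the constants, and
Theorem~\ref{crit} applies.

\emph{Openness.} Only the condition $\dim\mathcal F=\infty$ needs an argument. Suppose that
$a_n\to a\in\mathcal U_{ij}$ and $\dim\mathcal F(a_n)<\infty$. Then $\mathcal F(a_n)$ is invariant
under the groups $e^{tD_k}$ of the metric $a_n$, and Lemma~\ref{local} applies to it. Its
projection $P_n$ has finite rank, so $\chi_0(I-P_n)$ is not compact. Therefore
\begin{equation}\label{unif}
\|\chi_0f\|_{H^{1/3}}\le C\|f\|
\end{equation}
for $f\in\mathcal F(a_n)$, with $\chi_0$ and $C$ independent of large $n$.

By Duhamel's formula, each vector $e^{t_1D_{k_1}}\cdots e^{t_mD_{k_m}}f_k$ depends continuously
on the metric in $L_2$. So \eqref{unif} passes to the limit and holds on the closed span of these
vectors for the metric $a$. This span is invariant and contains $\mathcal F(a)$. By
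Lemma~\ref{global} it is finite-dimensional, which contradicts $a\in\mathcal U_{ij}$.

The last assertion of the theorem follows by intersecting the sets $\mathcal U_{ij}$. \qed

\begin{remark}
An arbitrary pair of modes need not control the system on every domain. On the round disc, two
radial modes keep a radial vorticity radial. We do not describe the complement of
$\mathcal U_{ij}$. In particular we do not know whether {\rm(LR)} and $\lambda_1\ne\lambda_2$
already imply $\dim\mathcal F=\infty$.
\end{remark}

\end{document}
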